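# A Short Proof of the Order Optimality of Caching and Coded Multicasting with Random Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Tulino, Llorca and Caire showed that, in a shared link network with i.i.d. Zipf demands and large files, random caching of the most popular files with coded multicast delivery is order optimal in expected rate. This note gives a short, self-contained proof. The converse is a single three-step argument, which uses the chain rule for entropy and the mean of one counting variable. It needs no concentration inequality, no reduction to uniform demands and no division into scaling regimes. It holds for every popularity distribution and all system parameters. With the thresholds of Ji *et al.*, suitably rounded, the gap to the optimum is at most $12/(1-\alpha)$ for Zipf parameter $0\le\alpha<1$, and at most $24\zeta(\alpha)$ for $\alpha>1$. With a threshold at popularity $1/(nM)$, for $n$ users with caches of $M$ files, the gap is at most $12$ for every distribution.

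## I. Introduction

When users store parts of a library in advance, one coded transmission can serve several different requests. Maddah-Ali and Niesen [3], [4] determined the worst-case rate of a shared link with caches up to a constant factor. In [5], they treated random demands by grouping files of similar popularity.

In [1], Ji *et al.* introduced two schemes for random demands. Random Popularity-based caching (RAP) optimizes the cached fraction of each file. Random Least-Frequently-Used caching (Random LFU) spreads each cache evenly over the $\widetilde m$ most popular files. Their main result, Theorems 1–3 of [1], is that both are order optimal for Zipf popularity with $\alpha\neq1$. The proof is in [2]. Its lower bound has three free parameters and two concentration factors, and the parameters are chosen separately in each scaling regime.

In [6], Zhang, Lin and Wang treated arbitrary popularity, with a threshold at popularity of order $1/(nM)$. Their conference version gives the bound $87\bar R^*+2$, where $\bar R^*$ is the optimal rate, and their journal version gives a multiplicative gap. Order optimality beyond the Zipf case is thus due to them. Their converse, the closest earlier work, passes through auxiliary systems with equally popular files and has a further argument that merges unpopular files. A refinement appears in [10].

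In [7], Wang, Lim and Gastpar gave a shorter converse based on a fixed set of users. In [8] and [9], the cut-set bound was sharpened by revealing caches one at a time. These three papers obtain constant gaps for uniform or worst-case demands.

We give one direct converse for all distributions. Its ingredients are known:

- the chain inequality of [8, Lemma 2] and [9];
- the fact that a single cache is best spent on the most requested files [7, Theorem 6];
- the idea of discarding some requests at random, as in [2], [5], [6].

The new step is how they are combined. We discard requests so as to *cap* the popularities, without making them equal, and apply the chain inequality to the surviving users in order. Each survivor then lowers the contribution of later users by at most one unit, so only the mean number of survivors matters.

Everything used is proved below, including achievability and the explicit rate bounds of [1]. Three conventions should be noted. The real-valued thresholds of [1] are rounded to admissible values. The prescription $\widetilde m=M$ is extended to non-integer $M$ by caching part of one file. Finally, the explicit rate bounds are partly asymptotic in $n$, as in [1], whereas the gaps to the optimum hold for every $n$.

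## II. Network Model and Problem Formulation

A server holds $m$ independent, uniformly distributed files $W_1,\dots,W_m$ of $F$ bits each. User $u\in\{1,\dots,n\}$ stores an arbitrary function $Z_u$ of the library, of $MF$ bits, where $0\le M<m$. The demands $d_1,\dots,d_n$ are i.i.d. with law $\mathbf q$, where $q_1\ge\dots\ge q_m>0$, and are independent of the library and the caches. The server broadcasts a codeword $X$, and user $u$ must recover $W_{d_u}$ from $X$, $Z_u$ and the demand vector.

The rate is the expected length of $X$ divided by $F$. Its infimum over all schemes, as $F\to\infty$, is $\bar R^*$.

Entropies are measured in units of $F$ bits. They are taken over the library only, with the demands and all other random choices held fixed. The rate of a scheme is thus at least $\mathbb E\,H(X)-o(1)$ as $F\to\infty$.

We identify a sequence $a_1,\dots,a_m$ with the step function $a(x)=a_{\lceil x\rceil}$ on $(0,m]$, extended by zero for $x>m$. We write $x^+=\max\{x,0\}$ and
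$$T(t)=n\int_t^m q(x)\,dx .$$

## III. Achievable Scheme

The scheme is that of [1], and the coloring that analyzes it comes from [4] and [2].

### A. Caching Placement Scheme

Split each file into $B$ packets. Fix a distribution $\mathbf p$ on the files with $r_f:=p_fM\le1$. Independently for each user and file $f$, cache $\lfloor r_fB\rfloor$ packets of $f$ chosen uniformly at random.

Random LFU with integer threshold $t=\widetilde m\in[M,m]$ takes $r_f=M/t$ for $f\le t$ and $r_f=0$ otherwise. We also allow the threshold $t=M$ when $M$ is not an integer. Each user then stores the first $\lfloor M\rfloor$ files and a fraction $M-\lfloor M\rfloor$ of the next; a similar option appears in [6]. In both cases $\tilde{\mathbf p}$ denotes the caching distribution.

### B. Coded Multicast Delivery

The conflict graph has a vertex for each pair consisting of a user and a packet that this user requests and lacks. Two vertices are adjacent unless they carry the same packet, or each of the two users has cached the other's packet. The server takes a minimum coloring and sends, for each color, the sum of the distinct packets of that color. Each user can cancel all packets in such a sum other than its own.

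Let $\bar R(\mathbf p,\mathbf q)$ be the chromatic number divided by $B$, averaged over the demands.

### C. Achievable Expected Rate

Put $g_\ell(f)=r_f^{\ell-1}(1-r_f)^{n-\ell+1}$, with $0^0=1$. The bound of [1] is $\bar R^{\rm ub}(\mathbf p,\mathbf q)=\min\{\psi,\bar m\}$, where
$$\psi=\sum_{\emptyset\ne S\subseteq\{1,\dots,n\}}\mathbb E\max_{u\in S}g_{|S|}(d_u),\qquad \bar m=\sum_{f=1}^m\bigl(1-(1-q_f)^n\bigr).$$
RAP uses a $\mathbf p$ that minimizes $\bar R^{\rm ub}$. Hence every upper bound on $\bar R^{\rm ub}(\tilde{\mathbf p},\mathbf q)$ also holds for RAP.

**Lemma 1.** For each $\varepsilon>0$, we have $\bar R(\mathbf p,\mathbf q)\le\bar R^{\rm ub}(\mathbf p,\mathbf q)+\varepsilon$ with probability tending to one as $B\to\infty$.

*Proof.* Giving each requested packet its own color yields $\bar m$.

For $\psi$, label each vertex by the set $S$ formed by its user and all users that cache its packet. Vertices with the same label and different users are not adjacent. So label $S$ needs at most $\max_{u\in S}V_{S,u}$ colors, where $V_{S,u}$ counts the packets of file $d_u$ cached by exactly the users in $S\setminus\{u\}$.

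For fixed demands, $V_{S,u}/B$ has mean $g_{|S|}(d_u)+O(1/B)$. Its variance is $O(1/B)$, because the indicators of two distinct packets have covariance $O(1/B)$. It therefore converges in probability to $g_{|S|}(d_u)$. Sum over the finitely many labels and average over the finitely many demand vectors. ∎

**Lemma 2.** Let $M>0$. For Random LFU with any threshold $t$,
$$\psi\le\frac{t-M}{M}+T(t)\qquad\text{and}\qquad\psi\le n\Bigl(1-\frac Mm\Bigr).\tag{1}$$
If $t$ is an integer, $r=M/t$ and $G=\sum_{f\le t}q_f$, then
$$\psi=\Bigl(\frac1r-1\Bigr)\bigl(1-(1-rG)^n\bigr)+T(t).\tag{2}$$

*Proof.* Let $t$ be an integer. A set $S$ of size $\ell$ contains a request for a cached file with probability $1-(1-G)^\ell$, and then contributes $r^{\ell-1}(1-r)^{n-\ell+1}$. Otherwise it contributes $1$ if $\ell=1$, and $0$ if $\ell>1$. The binomial theorem gives (2), and with it the first bound in (1).

For any threshold, replacing each maximum in $\psi$ by a sum gives $\psi\le n\sum_fq_f(1-r_f)$. For $t=M$, the right side is $T(M)$, which completes the first bound. Since $q_f$ and $r_f$ are both nonincreasing, Chebyshev's sum inequality gives $\sum_fq_fr_f\ge M/m$. This is the second bound. ∎

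For $M=0$ nothing is cached, whatever the threshold, and $\psi=n$. In that case we read $1/M$ as $\infty$, and the quantity $A$ in Theorem 2 as $n$.

## IV. Order Optimality

As in [1], a scheme is *order optimal* if the ratio of its rate to $\bar R^*$ is bounded, as $n\to\infty$, by a constant independent of $n,m,M$. By Lemma 1, it suffices to bound $\bar R^{\rm ub}:=\bar R^{\rm ub}(\tilde{\mathbf p},\mathbf q)$. Define
$$w_f=\min\Bigl\{nq_f,\frac1{M+1}\Bigr\},\qquad\Phi=\int_M^m w(x)\,dx .$$

**Theorem 1.** For all $n,m,M$ and $\mathbf q$,
$$\bar R^*\ge\Phi/4.\tag{3}$$
Random LFU with $\widetilde m=\max\{M,\ \#\{f:nMq_f\ge1\}\}$ satisfies
$$\bar R^{\rm ub}\le\min\{3,\,1+1/M\}\,\Phi\le12\,\bar R^*.$$

The next two theorems contain Theorems 1–3 of [1]. In them $q_f=f^{-\alpha}/H_m$, where $H_m=\sum_{i\le m}i^{-\alpha}$.

**Theorem 2.** Let $0\le\alpha<1$, and put
$$t_0=m\Bigl(\frac{n(1-\alpha)M}{m}\Bigr)^{1/\alpha},\qquad\widetilde m=\min\bigl\{m,\max\{\lceil M\rceil,\lfloor t_0\rfloor\}\bigr\}.$$
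For $\alpha=0$, take $t_0=m$ if $nM\ge m$ and $t_0=0$ otherwise. Then, for all $n,m,M$, we have $\bar R^{\rm ub}\le\frac{12}{1-\alpha}\bar R^*$ and $\bar R^{\rm ub}\le\min\{A,m\}$, where
$$A=\Bigl(\frac{\widetilde m}M-1\Bigr)\Bigl(1-\Bigl(1-\frac M{\widetilde m}\Bigr)^{nG}\Bigr)+n(1-G),\qquad G=\sum_{f\le\widetilde m}q_f .$$
Moreover, $\min\{A,m\}\le\min\{m/M-1,\,n,\,m\}$ once $n$ exceeds a constant depending only on $\alpha$.

**Theorem 3.** Let $\alpha>1$, and put
$$t_0=(n\max\{M,1\})^{1/\alpha},\qquad\widetilde m=\max\bigl\{M,\min\{m,\lfloor t_0\rfloor\}\bigr\}.$$
Then $\bar R^{\rm ub}\le24\,\zeta(\alpha)\,\bar R^*$ for all $n,m,M$, where $\zeta$ is the Riemann zeta function. As $n\to\infty$, the threshold and the rate are as in Table I.

**Table I.** Thresholds and rates for $\alpha>1$. Rows 2–5 assume $n=o(m^\alpha)$.

| Row | Regime | $\widetilde m$ | Upper bound on $\bar R^{\rm ub}$ |
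|---|---|---|---|
| 1 | $n=\omega(m^\alpha)$ | $m$ | $\min\{m/M-1,\ m\}$ |
| 2 | $0\le M<1$ | $\lfloor n^{1/\alpha}\rfloor$ | $(2+o(1))\,n^{1/\alpha}$ |
| 3 | $1\le M<m^\alpha/n$, $\ M=o(n^{1/(\alpha-1)})$ | $\lfloor(nM)^{1/\alpha}\rfloor$ | $(2+o(1))\,n^{1/\alpha}/M^{1-1/\alpha}-1$ |
| 4 | $1\le M<m^\alpha/n$, $\ M=\omega(n^{1/(\alpha-1)})$ | $M$ | $n/M^{\alpha-1}-n/m^{\alpha-1}$ |
| 5 | $M\ge m^\alpha/n$ | $m$ | $\min\{m/M-1,\ m\}$ |

The table in [1] splits rows 3 and 4 according to whether $M=o(m)$ or $M=\Theta(m)$. Row 4 covers both cases. The hypotheses of row 3 force $M=o(m)$.

### A. The Converse

*Proof of (3).* Fix any scheme. Independently across users, *select* user $u$ with probability $w_{d_u}/(nq_{d_u})\le1$. Thus user $u$ is selected and requests file $f$ with probability $w_f/n$, independently of the other users.

Let $N_u$ be the number of selected users $v<u$. Let $Y_u$ consist of their caches $Z_v$ and their requested files $W_{d_v}$.

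*Step 1: chain rule.* If $u$ is selected, then $(X,Z_u)$ determines $W_{d_u}$, so
$$H(X\mid Y_u)\ge H(X\mid Y_u,Z_u)=H(W_{d_u}\mid Y_u,Z_u)+H(X\mid Y_{u+1}).$$
If $u$ is not selected, then $Y_{u+1}=Y_u$. Telescoping gives
$$H(X)\ge\sum_{u\text{ selected}}H(W_{d_u}\mid Y_u,Z_u).$$
Which caches and files make up $Y_u$ depends only on the demands and selections of earlier users. Taking expectations therefore yields
$$\mathbb E\,H(X)\ge\frac1n\sum_{u=1}^n\mathbb E\sum_{f=1}^m w_f\,H(W_f\mid Y_u,Z_u).\tag{4}$$

*Step 2: each selected user costs at most one.* The numbers $i_f=I(W_f;Y_u,Z_u)$ lie in $[0,1]$. Since the files are independent,
$$\sum_fi_f\le H(Y_u,Z_u)\le s:=M+(M+1)N_u .$$
As $w$ is nonincreasing, these constraints imply $\sum_fw_fi_f\le\int_0^sw$. Using $w\le1/(M+1)$, we obtain
$$\sum_fw_f\,H(W_f\mid Y_u,Z_u)=\sum_fw_f(1-i_f)\ge\int_s^\infty w\ \ge\ (\Phi-N_u)^+.\tag{5}$$

*Step 3: averaging.* Every integer $N\ge0$ satisfies
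$$(\Phi-N)^+\ge\Phi\Bigl(1-\frac{2N}{1+\Phi}\Bigr).$$
Indeed, equality holds for $N=0$. For $N\ge1$, the right side is at most $0$ if $\Phi\le1$, and at most $\Phi-N$ if $\Phi\ge1$.

Since $\sum_fw_f=\int_0^Mw+\Phi\le1+\Phi$, we have $\mathbb E N_u\le(1+\Phi)(u-1)/n$. Hence $\mathbb E(\Phi-N_u)^+\ge\Phi\,(1-2(u-1)/n)^+$. By (4) and (5),
$$\mathbb E\,H(X)\ge\frac\Phi n\sum_{u=1}^n\Bigl(1-\frac{2(u-1)}n\Bigr)^+\ge\Phi\int_0^1(1-2x)^+dx=\frac\Phi4.\qquad∎$$

### B. Comparison with the Achievable Rate

We now prove the gaps in Theorems 1–3. By (3), it is enough to compare $\bar R^{\rm ub}$ with $\Phi$.

*Small caches.* Let $M\le1/2$. Then $\Phi=\sum_fw_f-Mw_1\ge(1-M)\sum_fw_f$. So, for any threshold,
$$\bar R^{\rm ub}\le\bar m\le\sum_f\min\{nq_f,1\}\le(1+M)\sum_fw_f\le3\Phi .$$
This gives all three gaps. For the rest of this subsection let $M>1/2$, so that $1+1/M<3$.

*Balanced thresholds.* For $c\ge1$, call a threshold $t$ *$c$-balanced* if $nMq(x)\ge1/c$ on $(M,t]$ and $nMq(x)\le c$ on $(t,m]$. For such $t$, (1) gives
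$$\psi\le\int_M^t\frac{dx}M+\int_t^m nq(x)\,dx\le c\int_M^m\min\Bigl\{nq(x),\frac1M\Bigr\}dx\le c\Bigl(1+\frac1M\Bigr)\Phi.\tag{6}$$

*Theorem 1.* Its threshold is $1$-balanced by definition, so (6) applies with $c=1$.

*Theorem 2.* Since $H_m\le m^{1-\alpha}/(1-\alpha)$, every $q_f$ is at least $(1-\alpha)/m$. With $y=n(1-\alpha)M/m$, this gives
$$\Phi\ge\min\{y,1\}\,\frac{m-M}{M+1}.$$
If $y\ge1$, then $\widetilde m=m$, and (1) gives $\psi\le(m-M)/M$. If $y<1$, then (1) gives $\psi\le n(1-M/m)=y(m-M)/((1-\alpha)M)$. In both cases $\psi\le3\Phi/(1-\alpha)$.

*Theorem 3.* Here $1\le H_m\le\zeta(\alpha)$ and
$$nMq_f=\frac{\min\{M,1\}}{H_m}\Bigl(\frac{t_0}f\Bigr)^\alpha .$$
We have $\lceil x\rceil\le t_0$ on $(M,\widetilde m]$ and $\lceil x\rceil>t_0$ on $(\widetilde m,m]$. So $\widetilde m$ is $2\zeta(\alpha)$-balanced, and (6) gives $\psi\le6\zeta(\alpha)\Phi$. ∎

The proof of order optimality is now complete.

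### C. The Explicit Rate Bounds

The remaining assertions only evaluate the achievable rate. Write $t=\widetilde m$.

*Bounds in Theorem 2.* Put $r=M/t$. By concavity, $(1-r)^G\le1-rG$, so (2) gives $\psi\le A$. Also $\bar m\le m$. For $r<1$ we have $1-(1-r)^{nG}\le-nG\ln(1-r)\le nGr/(1-r)$, so $A\le n$. This last bound is immediate for $r=1$.

It remains to prove $\min\{A,m\}\le m/M-1$ for large $n$. This is clear if $t=m$ or $M\le1/2$. Otherwise, write
$$A-\Bigl(\frac mM-1\Bigr)=\sum_{f>t}\Bigl(nq_f-\frac1M\Bigr)-\Bigl(\frac tM-1\Bigr)\Bigl(1-\frac Mt\Bigr)^{nG}.\tag{7}$$
If $nM\le m$, the sum is nonpositive, because $\sum_{f>t}q_f\le(m-t)/m$.

Since $t<m$, the only case left is $m<nM<m/(1-\alpha)$. Here $\alpha>0$, $m>(1-\alpha)n/2$ and $t_0\ge(1-\alpha)^{1/\alpha}m$. So for large $n$ we have $t/M\ge cn$, with $c>0$ depending only on $\alpha$. The term subtracted in (7) is then at least $(cn-1)(1-1/(cn))^n=\Omega(n)$.

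On the other hand, each $f>t$ exceeds $t_0$, so
$$nMq_f=\eta\,(t_0/f)^\alpha\le\eta,\qquad\text{where }\ \eta=\frac{m^{1-\alpha}}{(1-\alpha)H_m}\ge1 .$$
Since $\eta\to1$ as $m\to\infty$, the sum in (7) is at most $(\eta-1)m/M\le(\eta-1)n=o(n)$. Both estimates are uniform in $m$ and $M$ within this case. Hence (7) is negative for large $n$. ∎

*Table I.* In rows 1 and 5 we have $t_0\ge m$, so $t=m$. The bound follows from (1) and $\bar m\le m$.

In rows 2–4, $m\to\infty$. Since $(\alpha-1)\zeta(\alpha)>1$, eventually $(\alpha-1)H_m\ge1$, and then
$$T(t)\le\frac n{H_m}\int_t^mx^{-\alpha}dx\le n\,(t^{1-\alpha}-m^{1-\alpha}).$$

- In row 2, $t=\lfloor n^{1/\alpha}\rfloor$. Use $\bar m\le t+T(t)$.
- In row 3, $M=o(t_0)$ and $t_0<m$, so $t=\lfloor t_0\rfloor\sim t_0$. Use (1) and $nt_0^{1-\alpha}=t_0/M$.
- In row 4, $t_0=o(M)$, so $t=M$. Then (1) gives $\psi\le T(M)$. ∎

## V. Discussions

The cap $1/(M+1)$ explains the shortness of the converse. A selected user reveals one cache and one file, that is, at most $M+1$ files of information. With this cap, the revealed information is worth at most one unit in (5). When $\Phi$ is large, on the order of $\Phi$ users each contribute a constant. When $\Phi$ is small, the first selected user already gives the bound. Step 3 covers both situations, so no additive term appears. The selection also needs no symmetry among the users' caches.

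The argument tolerates a vanishing error probability, as allowed in [2]. Fano's inequality then adds $o(1)$ to each of the at most $n$ uses of decodability in Step 1.

Theorems 1 and 3 also cover the cases that [1] omits or defers: $\alpha=1$, $n=\Theta(m^\alpha)$ and $M=\Theta(n^{1/(\alpha-1)})$. The constants are not claimed to be sharp. For uniform demands, a gap of about $2$ is known for a different scheme [8].

Two of the conventions in Section I cannot simply be dropped.

First, the threshold $\widetilde m=M$ cannot be rounded up. Suppose $M-\lfloor M\rfloor=1/2$. Any integer threshold leaves a fraction at least $1/(2M+1)$ of file 1 uncached, so the rate is at least $q_1/(2M+1)$. But $\bar R^*\le T(M)=O(nM^{1-\alpha})$ for $\alpha>1$. The ratio is unbounded when $\alpha>2$ and $n=o(M^{\alpha-2})$.

Second, the last inequality of Theorem 2 can fail for small $n$. For $\alpha=1/2$, $n=2$, $m=4$ and $M=3$, we get $\widetilde m=3$ and $A=2q_4\approx0.359$, while $m/M-1=1/3$.
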